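\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\numberwithin{equation}{section}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Reg}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\title{Sharp regret exponents for finite normal mixture alternatives to the Fay-Herriot model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Chakraborty, Datta and Mandal proposed a two-component normal mixture for small area effects as a substitute for a normal scale mixture whose mixing distribution is unknown. We determine how far such a substitute can be improved by using $K$ components. The sampling variances are assumed to lie in a fixed compact subinterval of $(0,\infty)$. With known regression coefficients, and with one component allowed to have infinite variance, the best $K$-component predictor has worst-case excess mean squared error $\exp(-2\pi\sqrt K)$ over all mixing distributions, up to powers of $K$. For Student $t_\nu$ effects the corresponding rate is $\exp\{-\pi\sqrt{2(\nu+2)K}\}$. Hierarchical Bayes estimation does not attain this rate. For $\nu>2$, a bounded random design and any prior in a broad class, the upper limit of its excess error, as the number of areas grows, is $\exp\{-(1+o(1))\pi\sqrt{2\nu K}\}$ for large $K$. Thus fitting the mixture through its likelihood costs exactly two degrees of freedom in the exponent. Minimizing an unbiased risk estimate recovers them.

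\section{Introduction}

Area-level small area estimation usually starts from the model of Fay and Herriot (1979). The direct estimate $y_i$ of the $i$th area mean $\theta_i$ is linked to a vector $x_i$ of $r$ covariates by
\begin{equation}\label{fh}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_i,\qquad i=1,\dots,m.
\end{equation}
All the $e_i$ and $v_i$ are independent, $e_i\sim N(0,D_i)$ with $D_i$ known, and $v_i\sim N(0,A)$.

A few extreme effects can inflate the estimate of $A$ and remove the shrinkage from every area. Datta and Lahiri (1995) addressed this by taking
\begin{equation}\label{scale}
v_i\mid A_{(i)}\sim N(0,A_{(i)}),\qquad A_{(1)},\dots,A_{(m)}\ \text{i.i.d. from } G.
\end{equation}
The $t$ models of Bell and Huang (2006) and Xie et al.\ (2007) and the global-local models of Tang et al.\ (2018) are of this type. To avoid specifying $G$, Chakraborty, Datta and Mandal (2016), henceforth CDM, replaced it by a distribution on two unknown points, fitted by hierarchical Bayes (HB). They proved that their posterior is proper, and their simulations showed gains over the Fay-Herriot predictor when the effects follow a $t_3$ distribution.

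Their proposal raises two questions. How much accuracy must be given up when $G$ is replaced by a distribution on $K$ points? And does the HB method choose those points well? We measure accuracy by the regret, which is the mean squared error (MSE) in excess of that of the best predictor under (\ref{scale}). We assume throughout that the $D_i$ are bounded and bounded away from zero.

For known $\beta$, and allowing one component of infinite variance, we show that $(1+o(1))\log^2(1/\epsilon)/(4\pi^2)$ components are necessary and sufficient to guarantee regret $\epsilon$ for every $G$. For $t_\nu$ effects the denominator becomes $2\pi^2(\nu+2)$. The answer to the second question is negative. When $\nu>2$ and $m\to\infty$ under a bounded random design, the denominator for the HB estimator is $2\pi^2\nu$. Under $t_3$ effects, therefore, it needs asymptotically $5/3$ times as many components as the best choice.

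The closest statistical work concerns approximation of densities. Ma et al.\ (2024) determined, up to constant factors, the number of components needed for several classes of normal location mixtures. For scale mixtures with scales in a compact interval, their Section 5.3 gives a lower bound of order $\log(1/\epsilon)$. Han et al.\ (2026) obtained entropy bounds for scale mixtures that are polylogarithmic in the accuracy and in the ratio of the extreme scales. Our bounds do not restrict the range of $G$, and they identify the leading constant. They also do not follow by converting a density error into a regret, as in Jiang and Zhang (2009) or Chen and Wu (2026). Indeed, we find that the best regret and the best Kullback-Leibler error have different exponents.

Our tools come from approximation theory, where root-exponential rates go back to Newman (1964) and sharp asymptotics for rational approximation of powers are due to Stahl (2003). Interpolating a Laplace transform by an exponential sum, and bounding the error in a half-plane, is the approach of Braess and Hackbusch (2005). Our linearly decreasing density of nodes on the logarithmic scale is the tapering described by Trefethen et al.\ (2021). The link between exponential sums and matrices of low rank is classical; see Beylkin and Monz\'on (2005). We add a bound on the {\em relative} error that holds uniformly over all mixing distributions, and a lower bound that accommodates two accuracy requirements at once. The latter is what separates the likelihood fit from the best fit.

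It is known that a misspecified model can predict better when it is fitted by an estimate of risk than when it is fitted by likelihood. See Jiang et al.\ (2011) and Xie et al.\ (2012) for linear shrinkage, and Ghosh et al.\ (2025) for general priors. Our results give the size of this difference for the CDM model with many components.

Section 2 defines the predictors and gives their best possible regret. Section 3 treats the HB estimator, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

\section{$K$-component normal mixture model}

We choose units so that $1\le D_i\le d$. Consider an area whose sampling variance $D$ is drawn from a distribution on $[1,d]$, for example the empirical distribution of $D_1,\dots,D_m$. None of our constants depends on this distribution. In this section $\beta$ is known.

Let $\phi_a$ be the $N(0,a)$ density. Under (\ref{scale}), the residual $u=y-x^T\beta$ has density $f_{G,D}=\int\phi_{A+D}\,dG(A)$, and the best predictor of $\theta$ is
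\[
\theta^G=y+D\,f_{G,D}'(u)/f_{G,D}(u).
\]
A {\em $K$-component predictor} has the form $\theta^q=y+D\,q_D'(u)/q_D(u)$, where
\begin{equation}\label{rule}
q_D(u)=\sum_{j=1}^K w_j\Big(\frac{A_j+1}{A_j+D}\Big)^{1/2}\exp\Big\{-\frac{u^2}{2(A_j+D)}\Big\}.
\end{equation}
Here $w$ is a probability vector and $A_j\in[0,\infty]$, and neither depends on $D$. A term with $A_j=\infty$ is the constant $w_j$. If all $A_j$ are finite, $\theta^q$ is the best predictor under $v\sim\sum_jp_jN(0,A_j)$ with $p_j\propto w_j(A_j+1)^{1/2}$. Thus $K=1$ gives the Fay-Herriot predictor and $K=2$ gives that of CDM.

The regret of $q$ is
\begin{equation}\label{regret}
\Reg(q)=E(\theta^q-\theta)^2-E(\theta^G-\theta)^2=E(D^2I_D),\qquad
I_D=\int\Big(\frac{q_D'}{q_D}-\frac{f_{G,D}'}{f_{G,D}}\Big)^2f_{G,D}\,du .
\end{equation}
Let $R_K(G)$ be the infimum of $\Reg(q)$ over (\ref{rule}). If $Ev^2<\infty$, dominated convergence shows that the infimum is unchanged when the $A_j$ are required to be finite. If $Ev^2=\infty$, the infinite component is indispensable, because otherwise $|\theta^q-y|$ is at least a fixed multiple of $|u|$ and the MSE is infinite.

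\begin{thm}\label{worst}
There is a constant $C$, depending only on $d$, such that for all $K\ge2$,
\[
K^{-C}e^{-2\pi\sqrt K}\le\sup_GR_K(G)\le K^{C}e^{-2\pi\sqrt K}.
\]
The supremum may be taken over all distributions on $[0,\infty)$ or over the compactly supported ones.
\end{thm}

The upper bound supports the idea of CDM, since it requires no condition on the size or frequency of the outliers. The lower bound holds however the weights and variances are chosen.

We say that $G$ has {\em tail index} $\nu>0$ if, on some half-line $(A_0,\infty)$, it has a density lying between two positive multiples of $A^{-1-\nu/2}$. This covers $t_\nu$ effects of any scale, their mixtures with a centered normal distribution, and the horseshoe, for which $\nu=1$.

\begin{thm}\label{tail}
If $G$ has tail index $\nu>0$, there is a constant $C=C(G,d)$ such that for all $K\ge2$,
\[
K^{-C}e^{-\pi\sqrt{2(\nu+2)K}}\le R_K(G)\le K^{C}e^{-\pi\sqrt{2(\nu+2)K}}.
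\]
\end{thm}

A heuristic count explains the exponents. To reproduce the marginal density with relative error $\eta$ near $u^2=A$, one needs about $\pi^{-2}\log(1/\eta)$ components per unit of $\log A$. Areas at this scale have frequency $A^{-\nu/2}$, and each contributes about $\eta^2/A$ to the regret. For regret $\epsilon$ we can therefore afford $\eta^2=\epsilon A^{1+\nu/2}$. Integrating over $\log A$ gives $K\approx\log^2(1/\epsilon)/\{2\pi^2(\nu+2)\}$. The worst case corresponds to $\nu=0$.

\section{Performance of the hierarchical Bayes estimator}

The factor $1/A$ in the preceding count appears because an outlying area is hardly shrunk, so that an error in its fitted density matters little. The likelihood applies no such discount. It therefore spends too many components on the outliers.

To make this precise, let $Q$ range over distributions on $[0,\infty)$ with at most $K$ atoms, and put
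\[
\KL_D(Q)=\int f_{G,D}\log(f_{G,D}/f_{Q,D}),\qquad \kappa_K=\inf_Q E\,\KL_D(Q).
\]
We write $\Reg(Q)$ for the regret of the predictor based on $f_{Q,D}$.

\begin{thm}\label{kl}
Suppose $G$ has tail index $\nu>2$. There is a constant $C=C(G,d)$ such that for all $K\ge2$,
\[
K^{-C}e^{-\pi\sqrt{2\nu K}}\le\kappa_K\le K^Ce^{-\pi\sqrt{2\nu K}}.
\]
The infimum is attained, and every minimizer $Q$ satisfies
\begin{equation}\label{interval}
\exp\big\{-\pi\sqrt{2\nu K}-CK^{1/4}(\log K)^{1/2}\big\}\le\Reg(Q)\le K^Ce^{-\pi\sqrt{2\nu K}}.
\end{equation}
\end{thm}

We now let $\beta$ and the mixture be estimated. Assume that the pairs $(x_i,D_i)$ are i.i.d.\ and independent of the $v_i$ and of the standardized sampling errors. Assume also that $x_i$ is bounded and that $E(x_ix_i^T)$ is nonsingular.

The estimator $\hat\theta^{HB}$ is the posterior mean under the working model $v_i\sim\sum_{j\le K}p_jN(0,A_j)$, $0<A_1<\dots<A_K$. The prior is $d\beta\,\Pi_0(dp,dA)$, where
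\begin{equation}\label{prior}
\Pi_0\text{ has full support},\qquad \int(1+A_1)^{-n_0}\,d\Pi_0<\infty\ \text{ for some }n_0\ge0.
\end{equation}
This includes every proper $\Pi_0$ with full support. It also includes the CDM priors, which are uniform in $p$ and proportional to $A_1^{-\alpha_1}A_2^{-\alpha_2}$ with $\alpha_2>1$ and $\alpha_1+\alpha_2<2$.

For comparison, let $\hat u_i$ be the ordinary least squares residuals. Choose $q$ in (\ref{rule}) to minimize the criterion given by Stein's (1981) unbiased risk estimate,
\begin{equation}\label{sure}
\frac1m\sum_{i=1}^mD_i^2\big[\{(\log q_{D_i})'(\hat u_i)\}^2+2(\log q_{D_i})''(\hat u_i)\big],
\end{equation}
and put $\hat\theta_i^S=y_i+D_i(\log q_{D_i})'(\hat u_i)$. We compare estimators by their excess empirical MSE,
\[
\mathcal E_m(\hat\theta)=\frac1m\sum_{i=1}^m\big\{(\hat\theta_i-\theta_i)^2-(\theta_i^G-\theta_i)^2\big\}.
\]

\begin{thm}\label{hb}
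Suppose $G$ has tail index $\nu>2$, the design is as above, and the prior satisfies (\ref{prior}). For each fixed $K\ge2$, the following hold almost surely as $m\to\infty$.

(a) $\limsup_m\mathcal E_m(\hat\theta^{HB})$ lies between the two bounds in (\ref{interval}). The lower bound also holds for the lower limit along a random set of values of $m$ of density one.

(b) $\mathcal E_m(\hat\theta^S)\to R_K(G)$.
\end{thm}

In particular, the ratio of the limiting excess errors in (a) and (b) tends to infinity with $K$, and no choice of prior in (\ref{prior}) prevents this. For the $t_3$ effects simulated by CDM, the two exponents are $\pi\sqrt{6K}$ and $\pi\sqrt{10K}$. The HB estimator under $t_3$ effects thus has the same exponent as the best predictor under Cauchy effects.

\section{Discussion}

A finite normal mixture can replace an arbitrary scale mixture at a cost that decreases root-exponentially in the number of components. For polynomial tails with finite variance, the best exponent is reached by estimating the risk, and it is missed by the posterior mean.

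The constants $C$ are not evaluated. At $K=2$ the theorems show that the regret is positive for every $G$ with a tail index, but they do not give its size. The powers of $K$ also remain undetermined. Theorem \ref{hb} lets $m$ grow with $K$ fixed, so it does not describe the cost of estimating many components from few areas. Finally, Section 3 does not cover $\nu\le2$, where every finite normal mixture has infinite Kullback-Leibler error.

\section*{References}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Bell, W. R., and Huang, E. T. (2006). Using the $t$-distribution to deal with outliers in small area estimation. {\it Proceedings of Statistics Canada Symposium 2006}.
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. {\it Annals of Mathematical Statistics}, {\bf 37}, 51-58.
\item Beylkin, G., and Monz\'on, L. (2005). On approximation of functions by exponential sums. {\it Applied and Computational Harmonic Analysis}, {\bf 19}, 17-48.
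\item Braess, D., and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. {\it IMA Journal of Numerical Analysis}, {\bf 25}, 685-697.
\item Chakraborty, A., Datta, G. S., and Mandal, A. (2016). A two-component normal mixture alternative to the Fay-Herriot model. {\it Statistics in Transition}, {\bf 17}, 67-90. arXiv:1510.04482.
\item Chen, J., and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Datta, G. S., and Lahiri, P. (1995). Robust hierarchical Bayes estimation of small area characteristics in the presence of covariates and outliers. {\it Journal of Multivariate Analysis}, {\bf 54}, 310-328.
\item Fay, R. E., and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it Journal of the American Statistical Association}, {\bf 74}, 269-277.
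\item Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv preprint.
\item Gr\"unwald, P., and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. {\it Bayesian Analysis}, {\bf 12}, 1069-1103.
\item Hall, P., and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press, New York.
\item Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\item Jiang, J., Nguyen, T., and Rao, J. S. (2011). Best predictive small area estimation. {\it Journal of the American Statistical Association}, {\bf 106}, 732-745.
\item Jiang, W., and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Annals of Statistics}, {\bf 37}, 1647-1684.
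\item Karlin, S., and Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
\item Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item Newman, D. J. (1964). Rational approximation to $|x|$. {\it Michigan Mathematical Journal}, {\bf 11}, 11-14.
\item Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. {\it Acta Mathematica}, {\bf 190}, 241-306.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 9}, 1135-1151.
\item Tang, X., Ghosh, M., Ha, N. S., and Sedransk, J. (2018). Modeling random effects using global-local shrinkage priors in small area estimation. {\it Journal of the American Statistical Association}, {\bf 113}, 1476-1489.
\item Trefethen, L. N., Nakatsukasa, Y., and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. {\it Numerische Mathematik}, {\bf 147}, 227-254.
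\item Xie, D., Raghunathan, T. E., and Lepkowski, J. M. (2007). Estimation of the proportion of overweight individuals in small areas: a robust extension of the Fay-Herriot model. {\it Statistics in Medicine}, {\bf 26}, 2699-2715.
\item Xie, X., Kou, S. C., and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. {\it Journal of the American Statistical Association}, {\bf 107}, 1465-1479.
\end{enumerate}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Two lemmas on exponential sums}

The letter $C$ denotes a constant that may change from line to line. Put $s=s(u)=1+u^2/2$ and $\lambda=1/(A+D)$, and write $f_D=f_{G,D}$. Then
\[
f_D(u)=F_D(s)=\int e^{-\lambda s}\,d\mu_D(\lambda),
\]
where $\mu_D$ is the measure on $(0,1]$ induced by $e^\lambda(\lambda/2\pi)^{1/2}dG(A)$. Its mass is less than 2. Likewise, $q_D$ is a sum of at most $K$ exponentials in $s$. Multiplying $q_D$ by a constant does not change the predictor. Also $f_D=f_1*\phi_{D-1}$ and $q_D=q_1*\phi_{D-1}$.

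Suppose $q(u)=\Psi(s)$, where $\Psi$ is the Laplace transform of a positive measure on $[0,1]$. Then $q'/q=-u\bar\lambda$ with $\bar\lambda=-\Psi'/\Psi\in[0,1]$. Log-convexity gives $s\bar\lambda\le\log\{\Psi(0)/\Psi(s)\}$, and $\Psi(0)\le e\,q(0)$. Hence
\begin{equation}\label{score}
(q'/q)^2\le\min\{u^2,\ 2L,\ 2L^2/s\},\qquad L=\log\{e\,q(0)/q(u)\}.
\end{equation}
We shall also use $g(t)=\log\coth(|t|/2)$. It decreases in $|t|$ and satisfies
\[
\int_{\mathbb R}g=\frac{\pi^2}{2},\qquad \int_{\mathbb R}|t|g(t)\,dt<\infty,\qquad \frac{|s-s'|}{s+s'}=e^{-g(\log s-\log s')}.
\]

\begin{lem}\label{up}
Fix $\rho,C_1>0$. Let $T$ be large, let $S=e^T$, and let $M\le C_1T$ be a positive integer. Let $F$ be the Laplace transform of a nonzero finite positive measure on $(0,1]$, and define $\sigma_k$ by $F(\sigma_k)=e^{-k}F(0)$. There is a positive measure $\mu_*$ on $[0,1]$, with at most $\rho T^2/(2\pi^2)+CT\log T$ atoms, whose transform $F_*$ satisfies $F/e\le F_*\le eF$ on $[0,\sigma_M]$ and
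\begin{equation}\label{rel}
|F_*-F|(s)+s|F_*'-F'|(s)\le T^C(s/S)^\rho F(s),\qquad 1\le s\le\min(S,\sigma_M).
\end{equation}
The constant $C$ and the threshold for $T$ depend only on $\rho$ and $C_1$.
\end{lem}

{\it Proof.} Put $N=T^3$ and $\tilde g(t)=-\log\min\{1,\tanh(|t|/2)+2/N\}$. This function is even, nonincreasing in $|t|$, at most $\log N$, and zero for $|t|\ge\log N$. Since
\[
0\le g-\tilde g\le\min\big[g,\ \log\{1+2N^{-1}\coth(|t|/2)\}\big],
\]
we have $\int\tilde g=\pi^2/2-O(N^{-1}\log N)$.

We choose two families of nodes, counted with multiplicity. Consider the measure with density $(2\rho/\pi^2)(T-t)$ on $[-\log N,T]$. The first family consists of the points $e^{t_j}$, where the $t_j$ are the points of this interval at which the distribution function is an integer. The counting function of the $t_j$ differs from the distribution function by at most 1, and $\tilde g$ has total variation at most $2\log N$. By the symmetry of $\tilde g$, for $0\le t\le T$,
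\begin{equation}\label{pot}
\sum_j\tilde g(t-t_j)\ge\frac{2\rho}{\pi^2}(T-t)\int\tilde g-2\log N\ge\rho(T-t)-C\log T .
\end{equation}
The second family consists of $\sigma_0=0$ and the points $\sigma_k(3/2)^l$, for integers $1\le k\le M$ and $0\le l\le\log N/\log(3/2)$. Together the families contain $n\le\rho T^2/\pi^2+CT\log T$ nodes, which we denote by $s_j$.

The functions $\lambda^le^{-s_j\lambda}$, with $l$ less than the multiplicity of $s_j$, form a Chebyshev system on $[0,1]$. For a Chebyshev system of $n$ functions on a compact interval, every finite positive measure has the same $n$ integrals as some positive measure with at most $n/2+1$ atoms (Karlin and Studden, 1966, Chapter II, Sections 2 and 3). Let $\mu_*$ be such a measure. Then $F_*-F$ vanishes at every node, with multiplicity. The two transforms are nonincreasing and agree at each $\sigma_k$, $k\le M$, which gives $F/e\le F_*\le eF$ on $[0,\sigma_M]$.

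Fix $s$ as in (\ref{rel}) and put $a=s/N$. On the half-plane $\mathrm{Re}\,z\ge a$ we have $|F_*-F|(z)\le(1+e)F(a)$. Dividing by the Blaschke product of this half-plane gives
\[
|F_*-F|(z)\le(1+e)F(a)\prod_{s_j>a}\Big|\frac{z-s_j}{z+s_j-2a}\Big| .
\]
If $|z-s|\le a$, each factor is at most 1, and it is also at most $(|s-s_j|+a)/\{(s+s_j)(1-3/N)\}$. It is therefore at most $(1-3/N)^{-1}\exp\{-\tilde g(\log s-\log s_j)\}$. Positive nodes with $s_j\le a$ have $\tilde g(\log s-\log s_j)=0$, and $(1-3/N)^{-n}\le C$.

Let $J$ be the number of $\sigma_k$ in $(a,s]$, so that $F(a)\le e^{J+1}F(s)$. Each such $\sigma_k$ supplies a node of the second family in $(2s/3,s]$, at which $\tilde g\ge1$. These nodes cancel the factor $e^J$. By (\ref{pot}),
\[
|F_*-F|(z)\le T^C(s/S)^\rho F(s),\qquad |z-s|\le a .
\]
Cauchy's estimate bounds $s|F_*'-F'|(s)$ at the cost of a further factor $N$. $\square$

\begin{lem}\label{low}
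Fix $\alpha,\lambda_0,C_1>0$, and let $K$ be large. Let $F$ be the Laplace transform of a finite positive measure that dominates $c\lambda^{\alpha-1}d\lambda$ on $(e^{-K},\lambda_0)$, where $0<c\le1$. Let $\omega\ge0$ be a function on $[0,\infty)$ with Lipschitz constant at most $\alpha$. Suppose that $\omega$ vanishes beyond some $T\le C_1\sqrt K$ and that $\int\omega\ge\pi^2K$. Then every sum $\Psi$ of at most $K$ real exponentials satisfies
\[
\int_1^{4K^2e^T}\delta(s)^2e^{2\omega(\log s)}\,\frac{ds}s\ge c^2K^{-C},\qquad
\delta(s)=\min\{1,\ s^\alpha|F(s)-\Psi(s)|\}.
\]
The constant $C$ and the threshold for $K$ depend only on $\alpha$, $\lambda_0$ and $C_1$.
\end{lem}

{\it Proof.} For $j=0,\dots,K$, let $t_j\in[0,T]$ be the first point with $\int_0^{t_j}\omega=\pi^2j$. Put $\omega_j=\omega(t_j)$, so that $\omega_j\le\alpha T$, and put $\gamma=1+1/K$. Define matrices of order $K+1$ by
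\[
P_{ij}=\sech^\alpha\frac{t_i-t_j}2,\qquad V_{ij}=\sech\frac{t_i-t_j}{2\gamma}.
\]
The Fourier transforms of the two kernels are $2^\alpha|\Gamma(\alpha/2+\mathrm i\zeta)|^2/\Gamma(\alpha)$ and $2\pi\gamma\sech(\pi\gamma\zeta)$. By Stirling's formula the first is at least $e^{-\pi|\zeta|}/\{C(1+|\zeta|)\}$, and so at least $1/(CK)$ times the second. Hence $P\succeq V/(CK)$ in the positive semidefinite order.

The matrix $V$ is a normalized Cauchy matrix in the variables $e^{t_j/\gamma}$. Cauchy's determinant formula gives
\[
\log(V^{-1})_{kk}=2\sum_{j\ne k}g\Big(\frac{t_j-t_k}\gamma\Big)
\le\frac2{\pi^2}\int_0^\infty g\Big(\frac{t-t_k}\gamma\Big)\omega(t)\,dt\le\gamma\omega_k+C\le\omega_k+C.
\]
The first inequality compares each term with the integral over the adjacent interval between nodes on the side of $t_k$. The second uses the Lipschitz condition. Since $V^{-1}\preceq(K+1)\diag(V^{-1})$, we obtain
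\begin{equation}\label{psd}
P\succeq(CK^2)^{-1}\diag(e^{-\omega_k}).
\end{equation}

Let $F_-$ be the transform of $c\lambda^{\alpha-1}d\lambda$ on $(0,e^{-K}]\cup[\lambda_0,\infty)$. Then $F+F_--c\Gamma(\alpha)s^{-\alpha}$ is the transform of a positive measure. Moreover, for $K^2\le s\le4K^2e^T$,
\begin{equation}\label{neg}
s^\alpha F_-(s)\le Cc\{(se^{-K})^\alpha+e^{-\lambda_0s/2}\}\le c\,e^{-\alpha K/2}.
\end{equation}
Take $a\in[K^2,2K^2]$ and $s_j=ae^{t_j}$. The matrix with entries $(4s_is_j)^{\alpha/2}(F+F_-)(s_i+s_j)$ dominates $c\Gamma(\alpha)P$. The corresponding matrix for $\Psi$ has rank at most $K$, so it has a null vector. Evaluating the difference of the two matrices at this vector and using (\ref{psd}), we find $i\le j$ such that, at $s=s_i+s_j$,
\[
P_{ij}\,e^{(\omega_i+\omega_j)/2}\,s^\alpha|F+F_--\Psi|(s)\ge c/(CK^3).
\]
Now $P_{ij}\le2^\alpha e^{-\alpha(t_j-t_i)/2}$ and $\omega_i\le\omega_j+\alpha(t_j-t_i)$. By (\ref{neg}) and $\omega_j\ge0$, it follows that $\delta(s)e^{\omega_j}\ge c/(CK^3)$. Also $|\log s-t_j|\le\log(4K^2)$. Therefore
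\[
\sum_{i\le j}\delta(s_i+s_j)^2\exp\{2\omega(\log(s_i+s_j))\}\ge c^2K^{-C}.
\]
Integrate with respect to $da/a$ over $[K^2,2K^2]$. Each of the at most $(K+1)^2$ terms contributes no more than the integral in the lemma. $\square$

\subsection*{Proof of Theorems \ref{worst} and \ref{tail}}

We treat Theorem \ref{worst} as the case $\nu=0$, and put $\rho=(\nu+2)/4$ and $\alpha=(\nu+1)/2$. Note that $\rho\le\alpha$. The quantity $R_K(G)$ is nonincreasing in $K$, and it is at most $d$ because the direct estimator belongs to (\ref{rule}). It is thus enough to consider large $K$.

{\it Upper bounds.} We use only the bound $\Pr(s>a\mid D)\le Ca^{-\nu/2}$ for $a\ge1$. For $\nu=0$ it holds for all $G$ with $C=1$. For $\nu>0$ it follows from the tail condition, since $u^2/(A+D)$ is a $\chi^2_1$ variable independent of $A$.

Apply Lemma \ref{up} to $F_1$ with $M=\lceil(4\rho+4)T\rceil$. Put $\epsilon=e^{-M}$, $q_1(u)=F_*(s)+\epsilon$ and $q_D=q_1*\phi_{D-1}$. If $T=\pi\sqrt{2K/\rho}-C\log K$ with $C$ large enough, this defines a predictor with at most $K$ components.

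Beyond $\sigma_M$, the functions $F_1$ and $F_*$ and their derivatives are at most $C\epsilon$ in absolute value. Hence (\ref{rel}) gives, for $D=1$ and $s\le S$,
\begin{equation}\label{conv}
|q_D-f_D|+\sqrt s\,|q_D'-f_D'|\le T^C\{(s/S)^\rho f_D+S\epsilon\}.
\end{equation}
The same bound holds for all $D\in[1,d]$ and $s\le S/(CT)$. To see this, convolve with $\phi_{D-1}$. Shifts $|z|\le\sqrt{2dM}$ change $s(u)$ by a factor of at most $CT$. The remaining shifts have probability at most $2\epsilon$, and $q_1,f_1,q_1',f_1'$ are bounded by an absolute constant.

Let $U=\{u:s\le S/T^{C_2},\ f_D(u)\ge\sqrt\epsilon\}$, with $C_2$ large. Since $\sqrt\epsilon\le S^{-2\rho-2}$, the right side of (\ref{conv}) is at most $2T^C(s/S)^\rho f_D\le f_D/2$ on $U$. By (\ref{score}), $|f_D'/f_D|\le CT/\sqrt s$ wherever $f_D\ge\sqrt\epsilon$. Thus, on $U$,
\[
\Big|\frac{q_D'}{q_D}-\frac{f_D'}{f_D}\Big|\le\frac{|q_D'-f_D'|+|f_D'/f_D|\,|q_D-f_D|}{q_D}\le\frac{T^C(s/S)^\rho}{\sqrt s}.
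\]
As $2\rho-1=\nu/2$, the set $U$ contributes at most $T^CS^{-2\rho}E(s^{\nu/2};s\le S)\le T^CS^{-2\rho}$ to $I_D$.

Since $q_D\ge\epsilon$, (\ref{score}) gives $(q_D'/q_D)^2\le CT^2/s$ everywhere. The set where $s>S/T^{C_2}$ and $f_D\ge\sqrt\epsilon$ therefore contributes at most $CT^2(S/T^{C_2})^{-1-\nu/2}$. Where $f_D<\sqrt\epsilon$, we have $f_D\log^2(C/f_D)\le CT^2\sqrt\epsilon$, so this set contributes at most $CT^2\sqrt\epsilon\int du/s$. Altogether,
\[
\Reg(q)\le T^CS^{-2\rho}\le K^Ce^{-\pi\sqrt{8\rho K}}=K^Ce^{-\pi\sqrt{2(\nu+2)K}}.
\]

{\it Lower bounds.} If $G$ has tail index $\nu>0$, then uniformly in $D$ the measure $\mu_D$ has density comparable to $\lambda^{\alpha-1}$ near zero, and
\begin{equation}\label{power}
F_D(s)\asymp s^{-\alpha},\qquad s\ge1 .
\end{equation}
For $\nu=0$, let $G$ have density $1/(KA)$ on $[1,e^K]$. Then $\mu_D$ has density comparable to $K^{-1}\lambda^{-1/2}$ on its support, which contains $(e^{-K},1/(1+d))$.

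Put $T=\pi\sqrt{2K/\rho}$. In both cases Lemma \ref{low} applies to $F_D$ with $c=1/(CK)$, and
\[
s^{-\alpha}/(CK)\le F_D(s)\le Cs^{-\alpha},\qquad 1\le s\le4K^2e^T.
\]
Given $q$ and $D$, rescale $q_D$ so that $q_D(0)=f_D(0)$. Write $q_D(u)=\Psi(s)$ and $\ell_0=\log(\Psi/F_D)$. On the range just displayed, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\ell_0(s)^2\le I_D\int_0^{|u|}\frac{dz}{f_D(z)}\le CKI_D\,s^{2\rho},
\end{equation}
and $\delta\le C\min(1,|\ell_0|)$. Take $\omega(t)=\rho(T-t)_+$, whose integral is $\pi^2K$. On the same range, $s^{2\rho}e^{2\omega(\log s)}\le K^Ce^{2\rho T}$. Lemma \ref{low} now gives
\[
I_D\ge K^{-C}e^{-2\rho T}=K^{-C}e^{-\pi\sqrt{2(\nu+2)K}}
\]
for every $q$ and every $D\in[1,d]$. $\square$

\subsection*{Proof of Theorem \ref{kl}}

Allow $Q$ to have an atom at $\infty$ that contributes nothing to $f_{Q,D}$. The distributions on $[0,\infty]$ with at most $K$ atoms form a compact set, on which $E\,\KL_D(Q)$ is lower semicontinuous by Fatou's lemma. The infimum is finite because $Eu^2<\infty$, so it is attained. A minimizer has no atom at $\infty$, since removing that atom and renormalizing would lower the divergence.

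We have $0<R_K(G)\le\Reg(Q)\le d^2Eu^2$, and $\kappa_K$ is nonincreasing, so we may again take $K$ large. Keep $\rho$ and $\alpha$ as above, and put
\[
\rho_0=\nu/4=\rho-1/2,\qquad \Lambda=\pi\sqrt{2\rho_0K},\qquad\text{so that}\quad 2\Lambda=\pi\sqrt{2\nu K}.
\]

{\it Upper bound for $\kappa_K$.} Apply Lemma \ref{up} to $F=F_1$ with $\rho_0$ in place of $\rho$ and with $T=\Lambda/\rho_0-C\log K$. By (\ref{power}) we can choose $M=O(T)$ with $\sigma_M\ge S$. The mass $m_0=\mu_*([0,1/S])$ is at most $eF_*(S)\le CS^{-\alpha}$. Replace the atoms in $[0,1/S]$ by one atom at $1/S$ of mass $em_0+S^{-\alpha}$. The resulting transform $\Psi$ has at most $K$ terms, and
\begin{align*}
&\Psi\ge F/e,\quad |\Psi-F|\le T^C(s/S)^{\rho_0}F &&(1\le s\le S),\\
&S^{-\alpha}e^{-s/S}\le\Psi\le CS^{-\alpha}e^{-s/S} &&(s>S).
\end{align*}
Put $f=f_1$ and $q(u)=\Psi(s)$. The quantity $f\log(f/q)-f+q$ is at most $(f-q)^2/q$. For $s>S$ it is also at most $(C+s/S)f+q$. Using the first bound for $s\le S$ and the second for $s>S$, its integral is at most
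\[
T^CS^{-\nu/2}E(s^{\nu/2};s\le S)+CE(s/S;s>S)+CS^{1/2-\alpha}\le T^CS^{-\nu/2},
\]
where we used $\nu>2$. This integral bounds the divergence of $q/\int q$ from $f$, and $q/\int q=f_{Q,1}$ for some $Q$ with at most $K$ atoms. Convolution cannot increase the divergence, so the same bound holds for every $D$. Hence $\kappa_K\le K^Ce^{-2\Lambda}$.

{\it Lower bound for $\kappa_K$.} For any $Q$, let $\ell=\log(f_{Q,D}/f_D)$, regarded as a function of $s$. Since $\KL_D=\int(e^\ell-1-\ell)f_D\,du$, (\ref{power}) gives
\begin{equation}\label{hel}
\int_1^\infty\min(1,\ell^2)\,s^{-2\rho_0}\,\frac{ds}s\le C\,\KL_D .
\end{equation}
Lemma \ref{low} with $\omega(t)=(\Lambda-\rho_0t)_+$ yields $\KL_D\ge K^{-C}e^{-2\Lambda}$.

{\it Lower bound in (\ref{interval}).} Let $\Delta=C_4K^{1/4}(\log K)^{1/2}$, and suppose that a minimizer has $\Reg(Q)\le e^{-2\Lambda-2\Delta}$. By averaging, there is one value of $D$ for which both
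\[
\KL_D\le K^Ce^{-2\Lambda}\qquad\text{and}\qquad I_D\le2e^{-2\Lambda-2\Delta}.
\]
Put $\ell_0=\ell-\ell(1)$. By (\ref{power}), the bound (\ref{cs}) holds for all $s\ge1$. Using it with (\ref{hel}) on $1\le s\le2$ shows that $\min\{1,\ell(1)^2\}\le K^Ce^{-2\Lambda}$. Consequently, for $\Psi=F_De^{\ell_0}$, the function $\delta$ of Lemma \ref{low} satisfies both
\begin{equation}\label{two}
\int_1^\infty\delta^2s^{-2\rho_0}\,\frac{ds}s\le K^Ce^{-2\Lambda}\qquad\text{and}\qquad
\delta^2s^{-2\rho}\le K^Ce^{-2\Lambda-2\Delta}.
\end{equation}
Let $\Lambda'=\Lambda-C_3\log K$, $T=\Lambda'/\rho_0$, and
\[
\omega(t)=\max\{\Lambda'-\rho_0t,\ \Lambda'+\Delta-\rho t,\ 0\}.
\]
The two lines cross at $t=2\Delta$, which is less than $T$ for large $K$. Hence
\[
\int\omega=\frac{\Lambda'^2}{2\rho_0}+\Delta^2\ge\pi^2K-\frac{C_3\Lambda\log K}{\rho_0}+\Delta^2\ge\pi^2K,
\]
provided $C_4$ is large in terms of $C_3$. For $s\le4K^2e^T$,
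\[
e^{2\omega(\log s)}\le K^Ce^{2\Lambda'}s^{-2\rho_0}+e^{2\Lambda'+2\Delta}s^{-2\rho}.
\]
By (\ref{two}), the integral in Lemma \ref{low} is at most $K^{C-2C_3}$, where $C$ does not depend on $C_3$ or $C_4$. Choosing first $C_3$ and then $C_4$ large contradicts the lemma.

{\it Upper bound in (\ref{interval}).} Let $f=f_D$ and $q=f_{Q,D}$, and let $\mathsf h$ be their Hellinger distance, so that $\mathsf h^2\le\KL_D$. Both densities are location mixtures of $N(0,1)$. For any two such densities, Theorem 3(i) of Jiang and Zhang (2009) implies that, for $0<\tau\le(2\pi e^2)^{-1/2}$,
\[
\int\Big(\frac{q'}{\max(q,\tau)}-\frac{f'}f\Big)^2f\le C\max\{|\log\tau|^3,|\log\mathsf h|\}\,\mathsf h^2+2\int_{f<\tau}\frac{f'^2}f,
\]
with $C$ universal. Take $\tau=e^{-C_5\Lambda}$, with $C_5$ so large that $\int_{f<\sqrt\tau}u^2f\le e^{-2\Lambda}$. This is possible by (\ref{power}) and $\nu>2$. By the cited inequality and (\ref{score}), the sets $\{q\ge\tau\}$ and $\{f<\sqrt\tau\}$ together contribute at most $K^C(\KL_D+e^{-2\Lambda})$ to $I_D$.

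On the remaining set $q<\tau\le f^2$, so $-\ell\ge\frac12\log(1/q)\ge2$. There (\ref{score}) bounds both squared scores by $C|\ell|\le C(e^\ell-1-\ell)$, so this set contributes at most $C\,\KL_D$. Averaging over $D$ completes the proof. $\square$

\subsection*{Proof of Theorem \ref{hb}}

All statements below hold almost surely for large $m$. We use the uniform strong law for functions that are continuous in a parameter ranging over a compact set and have an integrable envelope.

{\it Concentration of the posterior.} This step follows Berk (1966), with allowance for the improper prior. Rescale so that $\|x\|\le1$. Let $b$ be the difference between $\beta$ and its true value. Put $\psi=(b,Q)$, $W=(x,D,u)$ and $z=u-x^Tb$, where $u=v+e$. Define
\[
L_\psi(W)=\sqrt{2\pi}f_{Q,D}(z),\qquad h_\psi=-2\log L_\psi,\qquad \xi_\psi=-Df_{Q,D}'(z)/f_{Q,D}(z).
\]
Let $H_m(\psi)$ and $H(\psi)$ be the sample mean and the expectation of $h_\psi$, and let $H^*=\inf H$. If $\Pi_m$ is the posterior, then $\hat\theta_i^{HB}=y_i-\int\xi_\psi(W_i)\,d\Pi_m$. By (\ref{score}), $\xi_\psi^2\le C(1+h_\psi)$.

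Bounding the mixture by its largest component gives $h_\psi\ge\log(1+A_1+z^2)$. We also have $1+(x^Tb)^2\le2(1+u^2)(1+z^2)$ and, by concavity,
\[
\log\{1+(x^Tb)^2\}\ge\frac{(x^Tb)^2}{\|b\|^2}\log(1+\|b\|^2).
\]
It follows that, for some $c>0$, both $H_m$ and $H$ are at least
\begin{equation}\label{coerce}
\max\Big\{\log(1+A_1),\ \ c\log(1+\|b\|^2)-C,\ \ -2\log\int(1+A)^{-1/2}dQ\Big\}.
\end{equation}
By (\ref{prior}), $\int e^{-nH_m}\,d\beta\,d\Pi_0\le C$ for some fixed $n$. In particular, the posterior is proper.

Compactify the set of $Q$ as in the preceding proof, and let
\[
\Theta=\Big\{\psi:\|b\|\le B,\ \int(1+A)^{-1/2}dQ\ge1/B\Big\}.
\]
For large $B$, (\ref{coerce}) shows that $H_m$ and $H$ exceed $H^*+1$ outside the interior of $\Theta$. The set $\Theta$ is compact and has finite prior mass. On it, $h_\psi$ and $\xi_\psi$ are continuous in $\psi$, and $h_\psi+\xi_\psi^2\le C(1+u^2)$. Hence $H_m\to H$ uniformly on $\Theta$. Since the prior has full support,
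\begin{equation}\label{Z}
Z_m:=\int_\Theta e^{-mH_m/2}\,d\beta\,d\Pi_0=e^{-m\{H^*+o(1)\}/2}.
\end{equation}
For $0<\eta<1$, on the set $\{H>H^*+\eta\}$ we have
\[
(1+H_m)e^{-mH_m/2}\le e^{-(m/2-n-1)(H^*+\eta/2)}e^{-nH_m}.
\]
Therefore $\int_{H>H^*+\eta}(1+H_m)\,d\Pi_m\to0$. Thus the posterior concentrates near the set $\mathcal M$ of minimizers of $H$. Moreover, replacing $\Pi_m$ by its conditional distribution $\tilde\Pi_m$ on $\Theta$ changes $\mathcal E_m$ by $o(1)$.

The densities $f_{G,D}$ and $f_{Q,D}$ are even and strictly decreasing on $(0,\infty)$. Hence $E(h_\psi\mid x,D)$, as a function of $x^Tb$, is uniquely minimized at zero. So $\mathcal M$ consists of the pairs $(0,Q)$ with $Q$ a minimizer in Theorem \ref{kl}.

{\it Part (a).} Put $\xi^G=E(e\mid W)=y-\theta^G$, and let $\|\cdot\|_2$ be the $L^2$ norm under the law of $W$. The uniform strong law for $(e-\xi_\psi)(e-\xi_{\psi'})$ on $\Theta^2$ gives
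\begin{equation}\label{loss}
\mathcal E_m(\hat\theta^{HB})=\Big\|\int\xi_\psi\,d\tilde\Pi_m-\xi^G\Big\|_2^2+o(1).
\end{equation}
The map $\psi\mapsto\xi_\psi$ is continuous from $\Theta$ into $L^2$. Convexity and Theorem \ref{kl} now give the upper bound.

For the lower bound we must exclude a gain from averaging over different minimizers. We use the Jensen gap
\[
J(\Pi)=E\Big\{\log\int L_\psi(W)\,d\Pi-\int\log L_\psi(W)\,d\Pi\Big\}\ge0,
\]
an expected form of the mixability gap (see Gr\"unwald and van Ommen, 2017). Given the first $m$ areas, the increment $\log(Z_{m+1}/Z_m)$ has conditional mean
\[
J(\tilde\Pi_m)-\frac12\int H\,d\tilde\Pi_m=J(\tilde\Pi_m)-\frac{H^*}2+o(1).
\]
Its absolute value is at most $C(1+u_{m+1}^2)$, which has a finite moment of some order greater than one because $\nu>2$. Averages of martingale differences with bounded conditional moments of such an order tend to zero (Hall and Heyde, 1980, Theorem 2.18). With (\ref{Z}), this gives $m^{-1}\sum_{k\le m}J(\tilde\Pi_k)\to0$. Hence $J(\tilde\Pi_m)\to0$ along a set of density one.

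Let $\Pi$ be any weak limit point of $\tilde\Pi_m$ along this set. It is supported on $\mathcal M$, and $J(\Pi)=0$ by dominated convergence. By strict concavity of the logarithm, $\Pi$-almost all $\psi$ give the same function $L_\psi$ almost everywhere, and hence the same $\xi_\psi$. The corresponding limit of (\ref{loss}) is therefore $\Reg(Q)$ for a minimizer $Q$, and Theorem \ref{kl} gives the lower bound.

{\it Part (b).} The parameters $(w,A)$ in (\ref{rule}) range over a compact set. The first two derivatives of $\log q_D$ at $z$ are continuous in $(w,A,z)$, and they are bounded in absolute value by $|z|$ and $1+z^2$. The least squares estimator is strongly consistent, since $Eu^2<\infty$. Thus the excess empirical MSE of the predictor based on $q$ and the $\hat u_i$ converges to $\Reg(q)$, uniformly in $q$. By integration by parts, (\ref{sure}) converges uniformly to $\Reg(q)-\|\xi^G\|_2^2$. The excess empirical MSE at its minimizer therefore converges to $\inf_q\Reg(q)=R_K(G)$. $\square$

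\end{document}
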